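\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ox}{\overline{x}}
\newcommand{\tr}{\operatorname{tr}}

\title{BFGS with Weak Wolfe Steps Beyond Convexity: Nonstationary Limits under Quasiconvexity and Strong Star-Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Powell's theorem on the convergence of the BFGS method with weak Wolfe steps assumes convexity. We prove that this assumption cannot be replaced by quasiconvexity, by strong star-convexity, or by both together. For every $n\geq3$ and all Wolfe constants, we construct a $C^\infty$ function on $\R^n$ with both properties and a Lipschitz gradient on which, for a suitable choice of weak Wolfe steps, the iterates converge to a nonstationary point. We deduce that, for $n\geq3$, convergence on a $C^2$ strongly star quasiconvex function is stable under small compactly supported $C^2$ perturbations if and only if the function is strongly quasiconvex on every ball. For locally Lipschitz gradients, convergence to a nonstationary point is impossible in the plane, and also under the strong Wolfe conditions. With strong Wolfe steps, the method can still approach a nonstationary cycle of a strongly star-convex function.

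\medskip
\noindent{\small\emph{Keywords}: Nonconvex optimization; Quasi-Newton methods; Generalized convexity; Star quasiconvexity; Linear convergence}

\medskip
\noindent{\bf AMS subject classifications:} 90C26; 90C53; 65K05
\end{abstract}

\section{Introduction}

Let $h:\R^n\to\R$ be a smooth function with bounded sublevel sets, and consider
\begin{equation}\label{P}
\min_{x\in\R^n}h(x).\tag{P}
\end{equation}
We study which generalized convexity assumptions ensure that the BFGS method solves \eqref{P}.

In 1976, Powell \cite{Po76} proved that if $h$ is convex and of class $C^2$, then the function values tend to the minimum. This holds for every starting point, every positive definite initial matrix and every choice of steps satisfying the weak Wolfe conditions. For general smooth functions the method may fail, as shown by Powell \cite{Po84}, Dai \cite{Dai02,Dai13}, Mascarenhas \cite{Ma04,Ma14} and Diao \cite{Diao}. For nonsmooth convex functions, failures were found by Xie \cite{Xie}. Guarantees for general smooth functions are available after modifying the update \cite{LF}.

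Several classes lie between convex and general functions: the strongly quasiconvex functions of Polyak \cite{Pol}, the star-convex functions of Nesterov and Polyak \cite{NP}, and the quasar-convex functions \cite{HSS}. Khanh and Lara \cite{KL} unified them through star quasiconvexity, which means that the sublevel sets are star-shaped at a minimizer:
\[
\begin{array}{ccc}
\text{strongly convex}&\Longrightarrow&\text{strongly star-convex}\\
\Downarrow&&\Downarrow\\
\text{strongly quasiconvex}&\Longrightarrow&\text{strongly star quasiconvex.}
\end{array}
\]
Strong quasar-convexity lies between the two classes on the right. Gradient and proximal point methods converge linearly on all smooth functions in this diagram, provided the gradient is Lipschitz \cite{KL}. This leads to the following question:

\begin{center}\it
On which of these classes does the BFGS method keep\\ the convergence guarantee that it has on convex functions?
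\end{center}

{\bf Our Contribution:} First, we show that Powell's theorem fails even when the sublevel sets are convex and the function is strongly star-convex (Theorem \ref{th:main}). The example exists for every $n\ge3$ and all Wolfe constants. It is $C^\infty$, its only stationary point is its minimizer, and the whole sequence of iterates converges to a different point. We know of no earlier smooth counterexample that is quasiconvex or star-convex, and of none with convergent iterates. The steps are chosen among those that the weak Wolfe conditions allow; we do not claim that a particular line search routine returns them.

Second, for $n\ge3$, we determine the $C^2$ strongly star quasiconvex functions on which convergence with weak Wolfe steps survives small $C^2$ perturbations. They are exactly those which are strongly quasiconvex on every ball (Theorem \ref{th:char}). Sufficiency follows quickly from an estimate of Byrd and Nocedal \cite{BN}; the new part is necessity.

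Third, we show that convergence to a nonstationary point requires both $n\geq3$ and steps that violate the strong Wolfe conditions (Theorem \ref{th:limit}). This is in the spirit of a theorem of Pu and Yu \cite{PY} for the DFP method with exact line searches. Finally, strong Wolfe steps do not restore convergence on strongly star-convex functions (Theorem \ref{th:cycle}). Whether they do so on quasiconvex functions is not settled here.

\medskip
Section \ref{sec:2} collects definitions and tools. Section \ref{sec:3} contains the main construction, and Section \ref{sec:4} the characterization of stable convergence. Strong Wolfe steps and the planar case are treated in Section \ref{sec:5}. Section \ref{sec:6} lists open questions.

\section{Preliminaries}\label{sec:2}

A function $h$ is strongly quasiconvex on a convex set $K$, with modulus $\gamma>0$, if
\[
h(\lambda x+(1-\lambda)y)\le\max\{h(x),h(y)\}-\lambda(1-\lambda)\tfrac\gamma2\|x-y\|^2
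\]
for all $x,y\in K$ and $\lambda\in[0,1]$. The case $\gamma=0$ is quasiconvexity. For differentiable $h$, letting $\lambda\downarrow0$ gives
\begin{equation}\label{sq}
x,y\in K,\quad h(x)\le h(y)\quad\Longrightarrow\quad\ip{\nabla h(y)}{x-y}\le-\tfrac\gamma2\|x-y\|^2 .
\end{equation}
A differentiable function $h$ with minimizer $\ox$ is strongly star quasiconvex, respectively strongly star-convex, if for some $\gamma>0$ and all $x$ (see \cite{HSS,KL})
\begin{align}
\ip{\nabla h(x)}{x-\ox}&\ge\tfrac\gamma2\|x-\ox\|^2,\label{ssq}\\
\ip{\nabla h(x)}{x-\ox}&\ge h(x)-h(\ox)+\tfrac\gamma2\|x-\ox\|^2.\label{ssc}
\end{align}

Throughout, $0<c_1<c_2<1$ are fixed. For points $x_k$, vectors $g_k$ and symmetric positive definite matrices $B_k$, we put $s_k:=x_{k+1}-x_k$, $y_k:=g_{k+1}-g_k$ and
\[
\sigma_k:=-\ip{g_k}{s_k},\qquad\tau_k:=\ip{y_k}{s_k},\qquad\delta_k:=\ip{g_k}{B_k^{-1}g_k}.
\]

\begin{definition}
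We call $\{x_k\}_k$ a BFGS sequence for $h$ if, with $g_k=\nabla h(x_k)$ and as long as $g_k\ne0$,
\begin{equation}\label{bfgs}
s_k\text{ is a positive multiple of }-B_k^{-1}g_k,\qquad B_{k+1}=B_k-\frac{g_kg_k^\top}{\delta_k}+\frac{y_ky_k^\top}{\tau_k},
\end{equation}
and the weak Wolfe conditions hold:
\begin{equation}\label{wolfe}
h(x_{k+1})\le h(x_k)-c_1\sigma_k,\qquad\ip{g_{k+1}}{s_k}\ge-c_2\sigma_k.
\end{equation}
The strong Wolfe conditions also require $\ip{g_{k+1}}{s_k}\le c_2\sigma_k$.
\end{definition}

This is the usual update, because $B_ks_k$ is parallel to $g_k$. Condition \eqref{wolfe} gives $\tau_k\ge(1-c_2)\sigma_k>0$. Whenever $\tau_k>0$, the matrix $B_{k+1}$ is positive definite, $B_{k+1}s_k=y_k$, and
\begin{equation}\label{facts}
\frac{\det B_{k+1}}{\det B_k}=\frac{\tau_k\delta_k}{\sigma_k^2},\qquad
\ip q{B_{k+1}^{-1}q}=\ip q{B_k^{-1}q}\quad\text{for all }q\perp s_k .
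\end{equation}
Relations \eqref{bfgs} and \eqref{wolfe} are invariant under affine changes of variables, with $B_k$ transformed as a quadratic form. A tail of a BFGS sequence is again a BFGS sequence. A solution of \eqref{bfgs} in $\R^3$ gives one in $\R^n$, $n>3$, on appending zeros to $x_k,g_k$ and an identity block to $B_k$.

\begin{lemma}\label{lem:BN}{\rm(\cite[Theorem 2.1]{BN})}
Suppose that \eqref{bfgs} holds and that, for some $M>0$, $\|s_k\|^2\le M\tau_k$ and $\|y_k\|^2\le M\tau_k$ for all $k$. Then there is $\beta>0$ such that, for every $N$, at least half of the indices $k<N$ satisfy $\sigma_k\ge\beta\|g_k\|\|s_k\|$.
\end{lemma}

We use two standard devices. The first one prescribes values and gradients along a sequence.

\begin{lemma}\label{lem:bump}
Let the balls $B(x_k,\varrho_k)$ be pairwise disjoint, with $\sum_k\varrho_k<\infty$. Let $e_k\in\R$ and $d_k\in\R^n$ satisfy $|e_k|+\|d_k\|=O(\varrho_k^N)$ for every $N$. Then, for each $k_0$, there is $\varphi\in C^\infty(\R^n)$, vanishing outside $\bigcup_{k\ge k_0}B(x_k,\varrho_k)$, with $\varphi(x_k)=e_k$ and $\nabla\varphi(x_k)=d_k$ for $k\ge k_0$. Moreover, $\|\varphi\|_{C^2}\to0$ as $k_0\to\infty$.
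\end{lemma}

\begin{proof}
Let $\chi$ be smooth, supported in the open unit ball and equal to $1$ near $0$. Sum the functions $\chi((x-x_k)/\varrho_k)(e_k+\ip{d_k}{x-x_k})$ over $k\ge k_0$. For every $r$, their $C^r$ norms are $O(\varrho_k)$.
\end{proof}

The second one is the regularized maximum. Fix a convex $\phi\in C^\infty(\R)$ with $\phi(t)=\max\{t,0\}$ for $|t|\ge1$, and put
\[
\mathcal M_\eta(a,b):=b+\eta\,\phi\big((a-b)/\eta\big),\qquad\eta>0.
\]
Note that $0\le\phi'\le1$ and $\phi(0)\le\frac12$. The function $\mathcal M_\eta$ is smooth, convex and nondecreasing in each argument. It lies between $\max\{a,b\}$ and $\max\{a,b\}+\eta$, and it equals $\max\{a,b\}$ if $|a-b|\ge\eta$.

\section{Convergence to a Nonstationary Point}\label{sec:3}

\subsection{Motivation}

Our main result is the following.

\begin{theorem}\label{th:main}{\bf(A nonstationary limit)}
Let $n\ge3$ and $0<c_1<c_2<1$. There is $h\in C^\infty(\R^n)$ such that:
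\begin{itemize}
\item[$(a)$] $h$ is quasiconvex and strongly star-convex;
\item[$(b)$] $h$ coincides with a strongly convex quadratic function near its minimizer and outside a compact set, so that $\nabla h$ is Lipschitz continuous;
\item[$(c)$] some BFGS sequence for $h$, with $B_0=I$ and weak Wolfe steps, converges to a point $x^\circ$ with $\nabla h(x^\circ)\ne0$.
\end{itemize}
\end{theorem}

Near $x^\circ=0$, in coordinates $(u,v,z)$, the function will be a ratio
\[
\frac{v+P(u,z)}{1-u},\qquad P\text{ convex.}
\]
The iterates stay extremely close to the $u$-axis, where the gradient is almost $(0,\frac1{1-u},0)$. Thus the gradient changes its length while the iterates move almost along a level set. This violates the inequality $\|y_k\|^2\le M\tau_k$ on which Powell's proof rests.

We first construct a solution of \eqref{bfgs} that exploits this in blocks of three steps. We then verify that it is compatible with the convexity of $P$, and only afterwards build the function.

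\subsection{One Step in Adapted Coordinates}

Let $g\in\R^3$ and let $B$ be positive definite. Suppose that $-B^{-1}g$ is a positive multiple of $(1,m)$, where $m=(m^v,m^z)$, and that $g=(g^u,b,bt)$ with $b>0$. Put $\rho:=-\ip g{(1,m)}>0$ and $\delta:=\ip g{B^{-1}g}$. The matrix $B-gg^\top/\delta$ is positive semidefinite, with kernel $\R(1,m)$. So its quadratic form can be written uniquely as $E(\tilde v^2+\tilde z^2)$, where
\begin{equation}\label{coord}
\tilde v=v-um^v+\mu(z-um^z),\qquad\tilde z=a(z-um^z),\qquad E,a>0,\quad\mu\in\R.
\end{equation}
We set $X:=b(t-\mu)/a$. Conversely, any values of $m,t,\mu$ and any positive values of $\rho,b,E,a,\delta$ come from such a pair $(g,B)$.

A step is specified by numbers $\lambda,\theta>0$, $\nu\ge1$ and $Y\in\R$. Define
\begin{gather*}
b_+:=b+\theta,\quad T:=\nu E\rho\lambda,\quad C:=1-\tfrac1\nu,\quad A:=b+\tfrac\theta\nu,\quad Z:=X+\nu(Y-X),\\
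\Delta:=A^2+Y^2+C^2T,\qquad r:=1-\frac{bA+XY+CT}{\Delta}.
\end{gather*}
Let $s:=\lambda(1,m)$, and let $g_+=(g_+^u,b_+,b_+t_+)$ be determined by
\begin{equation}\label{gplus}
t_+=\mu+aZ/b_+,\qquad\ip{g_+}{(1,m)}=(\nu-1)\rho .
\end{equation}
Let $B_+$ be the resulting update \eqref{bfgs}.

\begin{lemma}\label{lem:step}
If $r>0$, then $(g_+,B_+)$ is again a pair of the above form, and
\begin{align}
\rho_+&=\frac\rho r,\qquad\delta_+=\frac\Delta E,\qquad m_+-m=-\frac{\rho_+}\Delta\Big(A-\frac{\mu Y}a,\ \frac Ya\Big),\label{f1}\\
\frac{E_+}E&=1+\frac{\theta^2}T-\frac{b_+^2}\Delta,\qquad
\mu_+-\mu=\frac{aE}{E_+}\Big(\frac{\theta(Z-X)}T-\frac{b_+Z}\Delta\Big),\label{f2}\\
\frac{a_+}a&=\frac{\nu rE}{E_+}\sqrt{\frac\Delta T},\qquad
X_+=\frac{TZ+\theta(b_+X-bZ)}{\nu r\sqrt{T\Delta}}.\label{f3}
\end{align}
\end{lemma}

\begin{proof}
We work in the coordinates $(u,\tilde v,\tilde z)$. There $s=(\lambda,0,0)$, $g=(-\rho,b,X)$, $y=(\nu\rho,\theta,Z-X)$ and $\tau=T/E$. Moreover,
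\[
g_+=(0,A,Y)+Cy,\qquad B_+=\operatorname{diag}(0,E,E)+yy^\top/\tau .
\]
Hence $d:=-B_+^{-1}g_+$ satisfies $\ip yd=-C\tau$, and its last two entries are $-(A,Y)/E$. It follows that $\delta_+=-\ip{g_+}d=\Delta/E$. The identity $\ip gd=-\delta_++C\tau$ gives $\rho d^u=r\delta_+>0$. Since $\rho_+=\delta_+/d^u$, the new slope in these coordinates is $-\rho_+(A,Y)/\Delta$. By \eqref{coord}, this proves \eqref{f1}.

Let $K$ be the lower right $2\times2$ block of $B_+-g_+g_+^\top/\delta_+$. We have
\[
\frac KE=I+\frac1T\binom\theta{Z-X}\binom\theta{Z-X}^{\!\top}-\frac1\Delta\binom{b_+}Z\binom{b_+}Z^{\!\top}.
\]
By \eqref{coord}, $K_{11}=E_+$, $K_{12}=E_+(\mu_+-\mu)/a$ and $\det K=(E_+a_+/a)^2$. The first two identities give \eqref{f2}. On the one hand, $\det B_+=E^2\nu^2\rho^2/\tau$. On the other hand, a shear taking $d/d^u$ to $(1,0,0)$ shows that $\det B_+=\rho_+^2\det K/\delta_+$. This gives $a_+$. Finally, by \eqref{gplus} and \eqref{f2},
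\[
X_+=\frac a{a_+}\Big(Z-b_+\frac{\mu_+-\mu}a\Big)=\frac{aE}{a_+E_+}\Big(Z+\frac\theta T(b_+X-bZ)\Big),
\]
which completes \eqref{f3}.
\end{proof}

When $\nu=1$, we have $g_+\perp s$, $Z=Y$, $A=b_+$, and
\begin{equation}\label{exact}
\Delta=b_+^2+Y^2,\qquad r=\frac{\theta b_++Y(Y-X)}\Delta,\qquad\frac{E_+}E=\frac{\theta^2}T+\frac{Y^2}\Delta .
\end{equation}

\subsection{Blocks of Three Steps}

Let $J$ be a large integer. For $j\ge J$, block $j$ consists of the indices $3j,3j+1,3j+2$. For $k$ in block $j$, put
\[
\theta_k:=2^{-j},\qquad b_k:=1-\sum_{i\ge k}\theta_i,\qquad u_k:=1-\frac1{b_k},\qquad\lambda_k:=u_{k+1}-u_k=\frac{\theta_k}{b_kb_{k+1}}.
\]
The symbols $O$, $o$, $\sim$ and $\asymp$ refer to $j\to\infty$. Here $\sim$ means that the ratio tends to $1$, and $\asymp$ that it stays between two positive constants. All estimates are uniform in $J$, and we increase $J$ finitely many times.

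When block $j$ is fixed, \emph{we write the indices $3j,3j+1,\dots$ as $0,1,\dots$}, and we put
\[
\theta:=2^{-j},\qquad\rho:=\rho_0,\qquad R:=\rho_2,\qquad p:=a_0\theta^{-6}.
\]
A prime denotes the same quantity for block $j+1$. Finally, let
\[
G(k,i):=\ip{g_k}{(1,m_i)},\qquad\text{so that}\quad G(k,k)=-\rho_k .
\]

\begin{proposition}\label{prop:seq}{\bf(The sequence)}
For $J$ large, there is a solution $(x_k,g_k,B_k)_{k\ge3J}$ of \eqref{bfgs} with $x_k=(u_k,v_k,z_k)\to0$, $s_k=\lambda_k(1,m_k)$ and $g_k=(g_k^u,b_k,b_kt_k)$, such that in every block:
\begin{itemize}
\item[$(a)$] $\rho_1\sim\rho$, \ $R\sim\rho/(j^2\theta^{16})$, \ $\rho'\asymp\theta\rho$, \ $R'\asymp\theta R$ \ and \ $p'\asymp j\theta p$;
\item[$(b)$] for $k\le2$, we have $t_k=O(p)$, $t_k-t_2=O(\theta p)$, $m_k^z=O(R/p)$ and $m_k^v,g_k^u=O(R)$; moreover, $m_1^v-m_0^v=o(R)$;
\item[$(c)$] $G(1,0)>0$, \ $G(2,0)>0$, \ $G(2,1)=G(3,2)=0$, \ $G(0,1)\sim-\rho$, \ $G(2,3)=-\rho'$ \ and \ $G(3,1)=o(R)$.
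\end{itemize}
\end{proposition}

\begin{proof}
We apply Lemma \ref{lem:step} with $\lambda=\lambda_k$ and $\theta=\theta_k$. Note that $b_k\sim1$ and $\lambda_k\sim\theta$. We maintain the following invariant at the start of each block:
\begin{equation}\label{inv}
\kappa:=E_0\rho/\theta^2\in[9,25],\qquad|X_0|\le1 .
\end{equation}
In block $J$, we take $\rho_0=a_0=\delta_0=1$, $\kappa=16$ and $X_0=0$. The initial values of $t$, $m$ and $(v,z)$ are chosen later, since they do not affect $\rho,E,a,X$ or the increments of $t$. The estimates below are uniform over \eqref{inv}. Put $\varepsilon:=j^2\theta^{16}$.

\smallskip
\emph{Step 0.} Choose $\nu$ so that $T=1/\theta$, and take $Y=2/\theta$. Since $E_0\rho\lambda_0\sim\kappa\theta^3$, we have $\nu\asymp\theta^{-4}$. Then $Z\sim\nu Y\asymp\theta^{-5}$, $\Delta\sim4\theta^{-2}$ and $r\sim1$. Lemma \ref{lem:step} gives
\begin{equation}\label{s0}
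\rho_1\sim\rho,\qquad E_1\sim E_0,\qquad X_1\sim\theta^{-1/2},\qquad a_1\asymp\theta^{-9/2}a_0=\theta^{3/2}p .
\end{equation}
Also, $\mu_1-\mu_0\sim\frac34a_0\theta^2Z>0$.

\smallskip
\emph{Step 1.} Take $\nu=1$, so that $T\sim\kappa\theta^3$. By \eqref{exact} and \eqref{s0}, $r\sim\theta$ for $Y=0$, while $r<0$ for $Y=2\theta^{3/2}$. So we may choose $Y\in\,]0,2\theta^{3/2}[$ with $r=\varepsilon$. Then $\Delta\sim1$ and $E_2/E_1\sim1/(\kappa\theta)$. The numerator of $X_2$ in \eqref{f3} is $\sim\theta^{1/2}$. Thus
\begin{equation}\label{s1}
R\sim\frac\rho\varepsilon,\qquad E_2\sim\frac\theta\rho,\qquad X_2\sim\frac1{\sqrt\kappa\,\varepsilon\theta},\qquad a_2\asymp\varepsilon\theta^{-1/2}a_1\asymp\varepsilon\theta p .
\end{equation}
Since $Y>0$, we also have $t_2>\mu_1>\mu_0$.

\smallskip
\emph{Step 2.} Take $\nu=1$ and $Y=-1$. Then $T\sim\theta^2/\varepsilon$, $\Delta\sim2$ and $r\sim X_2/2$. As $T=o(\theta X_2)$, the numerator of $X_3$ is $\sim\theta X_2$. Thus
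\begin{equation}\label{s2}
\rho_3\sim2\sqrt\kappa\,\theta\rho,\qquad E_3\sim\frac\theta{2\rho},\qquad X_3\sim\sqrt{2\varepsilon},\qquad a_3\asymp\frac{a_2}{\sqrt\varepsilon\,\theta^2}\asymp j\theta^7p .
\end{equation}
Since $\theta'=\theta/2$, we get $\kappa'\sim4\sqrt\kappa\in[12,20]$. So \eqref{inv} is preserved for $J$ large, and $(a)$ holds.

\smallskip
\emph{Proof of $(b)$.} In every step, $t_+-t=a(Z/b_+-X/b)$. By \eqref{s0} and \eqref{s1}, the three increments of $t$ are $O(\theta p)$, $O(\theta p)$ and $O(p)$. By $(a)$, each of $p$, $R$ and $R/p$ is at least halved from one block to the next, for $J$ large. We choose the initial $t$ so that $t_k\to0$. Then, for $k\le2$,
\[
t_k=O(p),\qquad\mu_k=t_k-a_kX_k/b_k=O(p).
\]
In the three steps, $\rho_+|Y|/(a\Delta)$ is $O(\theta^{-5}\rho/p)$, $O(R/p)$ and $O(R/p)$, respectively. By \eqref{f1}, the increments of $m^z$ are $O(R/p)$ and those of $m^v$ are $O(R)$. The first increment of $m^v$ is $O(\theta^{-5}\rho)=o(R)$.

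We choose the initial $m$ so that $m_k\to0$, and then the initial $(v,z)$ so that $x_k\to0$. The bounds on $m_k$ follow by summation, and $g_k^u=-\rho_k-b_k(m_k^v+t_km_k^z)=O(R)$.

\smallskip
\emph{Proof of $(c)$.} Relation \eqref{gplus} gives $G(1,0)>0$ and $G(2,1)=G(3,2)=0$. With $A,Y,\Delta$ taken from Step 0, formula \eqref{f1} yields
\begin{align*}
G(0,1)&=-\rho-\frac{\rho_1}\Delta(b_0A+X_0Y)\sim-\rho,\\
G(2,0)&=G(2,0)-G(2,1)=\frac{b_2\rho_1}\Delta\Big(A+\frac{Y(t_2-\mu_0)}{a_0}\Big)>0 .
\end{align*}
Next, $\ip{y_2}{s_3}=\ip{s_2}{B_3s_3}=0$, because $g_3\perp s_2$. Hence $G(2,3)=G(3,3)=-\rho'$. Finally, by the Cauchy--Schwarz inequality, \eqref{facts} and $\delta_3\sim2/E_2$,
\[
\ip{g_3}{s_1}^2\le\ip{g_3}{B_2^{-1}g_3}\ip{s_1}{B_2s_1}=\delta_3\tau_1\sim2\rho^2 .
\]
So $G(3,1)=O(\rho/\theta)=o(R)$.
\end{proof}

We record two consequences of $(a)$. First, $\rho$, $R$ and $p$ are all of the form $2^{-j^2/2+o(j^2)}$. Second, $R'/p'\asymp R/(jp)$, so $R/p$ decays faster than every geometric sequence. Define
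\begin{equation}\label{fk}
f_k:=c_1\sum_{i\ge k}\sigma_i,\qquad\text{where }\sigma_i=\lambda_i\rho_i .
\end{equation}
Then $(b)$ implies
\begin{equation}\label{flat}
f_k+\|x_k-(u_k,0,0)\|+\|g_k-(0,b_k,0)\|=O(\theta_k^N)\quad\text{for every }N.
\end{equation}
We have $f_{k+1}=f_k-c_1\sigma_k$ and $\ip{g_{k+1}}{s_k}\ge0$. Hence $\{x_k\}_k$ is a BFGS sequence for every function that has the value $f_k$ and the gradient $g_k$ at each $x_k$.

\subsection{Compatibility with Convexity}

Put $w_k:=1-u_k=1/b_k$. If $h$ has the above data, then the tangent affine function of $(1-u)h$ at $x_k$ is
\[
\ell_k(x):=(1-u)f_k+w_k\ip{g_k}{x-x_k}.
\]

\begin{proposition}\label{prop:gap}{\bf(Convexity inequalities)}
Let $c_0:=\frac12\min\{c_1,1-c_1\}$, and let $J$ be large. If $i\ne k$ and $\min\{i,k\}$ lies in block $j$, then
\[
\ell_i(x_i)-\ell_k(x_i)\ge c_0\,2^{-j}\rho_{3j}.
\]
\end{proposition}

\begin{proof}
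We use the local indices of block $j$, and we let $k\le2$ and $i>k$. The two quantities to be bounded are
\begin{align*}
U&:=\ell_i(x_i)-\ell_k(x_i)=-w_i(f_k-f_i)-w_k\sum_{l=k}^{i-1}\lambda_lG(k,l),\\
V&:=\ell_k(x_k)-\ell_i(x_k)=w_k(f_k-f_i)+w_i\sum_{l=k}^{i-1}\lambda_lG(i,l).
\end{align*}

\emph{Case $i\le2$.} Here $f_k-f_i\sim c_1(i-k)\theta\rho$. By Proposition \ref{prop:seq}$(c)$, the terms in the sums satisfy $G(k,l)\sim-\rho$ and $G(i,l)\ge0$. Hence $U\sim(1-c_1)(i-k)\theta\rho$ and $V\ge w_k(f_k-f_i)$, as required.

\emph{Case $i\ge3$.} Here $f_k-f_i\sim c_1\theta R$. This estimate and those below are uniform in $i$ and $l$. By Proposition \ref{prop:seq}$(a)$,
\begin{equation}\label{small}
\rho,\qquad R',\qquad p\,\frac{R'}{p'}\qquad\text{and}\qquad p'\,\frac Rp\qquad\text{are all }o(R).
\end{equation}

We first estimate $U$. Write $\hat g_k:=b_k(1,t_k)$. For $l\in\{2,3\}$, since $G(2,1)=0$,
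\[
G(k,l)-G(2,l)=G(k,1)+\ip{\hat g_k-\hat g_2}{m_l-m_1}=O(\rho+\theta R)=o(R).
\]
Thus $G(k,2)\sim-R$ and $G(k,3)=o(R)$. For $l\ge3$,
\[
G(k,l)-G(k,3)=\ip{\hat g_k}{m_l-m_3}=O(R'+pR'/p')=o(R).
\]
Also, $G(k,l)=O(\rho)$ for $k\le l\le1$. As $\sum_{l\ge0}\lambda_l=O(\theta)$, we obtain $U\sim(1-c_1)\theta R$.

We now estimate $V$. For $l\ge3$, we have $G(i,l)=O(R')$. For $l\le2$, \eqref{small} gives
\begin{equation}\label{back}
G(i,l)=g_i^u+b_im_l^v+b_it_im_l^z=b_im_l^v+o(R).
\end{equation}
Apply \eqref{back} first with $i=3$. From $G(3,2)=0$ and $G(3,1)=o(R)$, we get $m_2^v,m_1^v=o(R)$, and hence $m_0^v=o(R)$. So $G(i,l)=o(R)$ for all $i\ge3$ and all $l\ge0$. Therefore $V\sim c_1\theta R$. Since $R\ge\rho$, the proof is complete.
\end{proof}

We next interpolate the data. Smooth convex interpolation was used to build counterexamples for other methods in \cite{BP}. Here we give a direct argument, which yields $C^\infty$ regularity at the limit point.

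\begin{proposition}\label{prop:interp}{\bf(Smooth interpolation)}
There is a convex Lipschitz function $P\in C^\infty(\R^2)$ with $P(0,0)=0$ such that $(v+P(u,z))/(1-u)$ has the value $f_k$ and the gradient $g_k$ at every $x_k$.
\end{proposition}

\begin{proof}
Since $w_kb_k=1$, we can write $\ell_k=v+\alpha_k(u,z)$, with $\alpha_k$ affine and $\nabla\alpha_k=(w_kg_k^u-f_k,\,t_k)$. Call a nonnegative sequence \emph{small} if its terms in block $j$ are at most $2^{-j^2/2+o(j^2)}$. The tail sums of a small sequence form a small sequence, and $\|\nabla\alpha_k\|=O(R+p)$ is small.

For $k$ in block $j$, put $\eta_k:=c_02^{-j}\rho_{3j}/16$. Then $\eta_k=2^{-j^2/2+o(j^2)}$, and $\sum_{i\ge k}\eta_i\le4\eta_k$ for $J$ large. For $3J\le k\le N$, define
\[
P_N^N:=\alpha_N,\qquad P_k^N:=\mathcal M_{\eta_k}(\alpha_k,P_{k+1}^N)\quad(k<N).
\]
These functions are smooth and convex, and $P_k^N\le\max_{k\le i\le N}\alpha_i+4\eta_k$.

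At $(u_k,z_k)$, Proposition \ref{prop:gap} gives $\alpha_k-\alpha_i\ge16\eta_{\min\{i,k\}}$ for all $i\ne k$. The $\alpha_i$ are uniformly Lipschitz, so the same inequalities hold with $8$ in place of $16$ on some neighborhood $\mathcal O_k$ of this point. On $\mathcal O_k$ we obtain $P_k^N=\alpha_k$, and then $P_i^N=\alpha_k$ for $i=k-1,\dots,3J$.

We claim that, for each $r\ge1$, the sequence $k\mapsto\sup_{N\ge k}\|D^rP_k^N\|_\infty$ is finite and small. For $r=1$, this holds because $\nabla P_k^N$ is a convex combination of the $\nabla\alpha_i$ with $i\ge k$.

Let $r\ge2$. By the chain rule, $D^rP_k^N$ is the sum of $(1-\phi')D^rP_{k+1}^N$ and of a bounded number of terms of the form
\[
\eta_k^{1-q}\,\phi^{(q)}\prod_{l=1}^qD^{r_l}(\alpha_k-P_{k+1}^N),\qquad2\le q\le r,\quad1\le r_l<r .
\]
Each $\phi^{(q)}$ is bounded. By induction on $r$, these terms are small, uniformly in $N$, because $(1-q)+q=1$. As $0\le1-\phi'\le1$ and $D^rP_N^N=0$, summation from $k$ to $N-1$ proves the claim.

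By the Arzel\`a--Ascoli theorem, a subsequence of $\{P_{3J}^N\}_N$ converges locally uniformly, with all derivatives, to a convex Lipschitz function $P\in C^\infty$. We have $v+P=\ell_k$ near $x_k$, which gives the stated values and gradients. Letting $k\to\infty$ gives $P(0,0)=0$.
\end{proof}

\subsection{The Global Function}

\begin{proof}[Proof of Theorem \ref{th:main}]
Write $x=(u,v,z,\xi)$ with $\xi\in\R^{n-3}$, and let $\ox:=(0,-3,0,0)$. Define
\[
\Phi:=v+P(u,z),\qquad Q:=\tfrac19(v+3)^2+300(u^2+z^2+\|\xi\|^2)-2,\qquad F:=\mathcal M_{1/4}(\Phi,Q).
\]
Then $F$ is smooth and convex, and $F\ge Q\ge-2$. The difference $\Phi-Q$ equals $1$ at $0$, equals $-1$ at $\ox$, and tends to $-\infty$ at infinity. Hence $F=\Phi$ near $0$, while $F=Q$ near $\ox$ and outside a compact set.

Take $\psi\in C^\infty(\R)$ with compact support in $]-1,1[$, with $|\psi'|\le1$, and with $\psi(t)=t$ near $0$. We define $h(x)$ as the zero of
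\[
t\longmapsto t-u\psi(t)-F(x).
\]
If $|u|<1$, this map has a positive derivative. If $|u|\ge1$, then $F(x)>1+|u|$, so the map is negative for $t\le1$ and equals $t-F(x)$ for $t\ge1$. In both cases it has exactly one zero, at which its derivative is positive. Therefore $h\in C^\infty$, and
\[
\{x:h(x)\le t\}=\{x:F(x)+u\psi(t)\le t\}
\]
is convex for every $t$.

Moreover, $h=F$ near every point where $|F|\ge1$, and $|h|<1$ where $|F|<1$. This proves $(b)$, and shows that $\ox$ is the minimizer, with $h(\ox)=-2$. Near $0$ we have $h=\Phi/(1-u)$. So a tail of $\{x_k\}_k$ is a BFGS sequence for $h$. It converges to $0$, and $\nabla h(0)=\lim_kg_k=(0,1,0,0)$.

It remains to prove \eqref{ssc}. For $f\in\{F,h\}$, put
\[
\Gamma_f(x):=\ip{\nabla f(x)}{x-\ox}-(f(x)+2).
\]
Near $\ox$ and outside a compact set, $\Gamma_h=Q+2$. By compactness, it suffices to show that $\Gamma_h(x)>0$ for $x\ne\ox$. If $|F(x)|\ge1$, then $\Gamma_h(x)=\Gamma_F(x)>0$, because $F$ is convex, and strictly convex near $\ox$.

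Let $|F(x)|<1$. Then $Q(x)<1$, so $|u|\le\frac1{10}$. At $x$, we have $\nabla F=\beta\nabla\Phi+(1-\beta)\nabla Q$ with $\beta:=\phi'(4(\Phi-Q))\in[0,1]$. Since $\phi(t)-t\phi'(t)\le\phi(0)\le\frac12$, also $F\le\beta\Phi+(1-\beta)Q+\frac18$. From $\ip{\nabla\Phi}{x-\ox}\ge\Phi+3$ and $\ip{\nabla Q}{x-\ox}=2(Q+2)$, we get
\[
\Gamma_F\ge\beta+(1-\beta)(Q+2)-\tfrac18 .
\]
If $\beta<1$, then $\Phi<Q+\frac14$, so $F\le Q+\frac14$ and $Q+2\ge\frac34$. In all cases, $\Gamma_F\ge\frac58$. Implicit differentiation now gives
\[
\ip{\nabla h}{x-\ox}=\frac{\ip{\nabla F}{x-\ox}+u\psi(h)}{1-u\psi'(h)}=\frac{h+2+\Gamma_F}{1-u\psi'(h)}\ge\frac{10}{11}\Big(h+2+\frac58\Big)>h+2,
\]
since $h+2<3$. This proves $(a)$.

Finally, a linear change of variables turns the first matrix of the tail into $I$. It preserves $(a)$ and $(b)$, and gives $(c)$.
\end{proof}

\begin{remark}
The function in Theorem \ref{th:main} is also strongly quasar-convex and strongly star quasiconvex. Being quasiconvex with no stationary point other than its minimizer, it is pseudoconvex. It satisfies the Polyak--{\L}ojasiewicz inequality, and the gradient, heavy-ball and proximal point methods of \cite{KL} converge linearly on it.
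\end{remark}

\section{Stable Convergence and Strong Quasiconvexity}\label{sec:4}

The sequence of Proposition \ref{prop:seq} can be inserted into other functions by a small perturbation. In the next theorem, $h$ is coercive and $C^2$, and its only stationary point is a minimizer with positive definite Hessian. By \eqref{ssq}, every $C^2$ strongly star quasiconvex function has these properties.

\begin{theorem}\label{th:char}{\bf(Characterization of stable convergence)}
Let $n\ge3$. Let $h\in C^2(\R^n)$ be coercive, with a unique stationary point $\ox$, and let $\nabla^2h(\ox)$ be positive definite. The following assertions are equivalent:
\begin{itemize}
\item[$(a)$] $h$ is strongly quasiconvex on every ball, with a modulus that may depend on the ball;
\item[$(b)$] for every compact set $K$ there is $\epsilon>0$ with this property: if $\varphi\in C^2$ is supported in $K$ and $\|\varphi\|_{C^2}<\epsilon$, then every BFGS sequence for $h+\varphi$, with weak Wolfe steps, converges to the unique minimizer of $h+\varphi$.
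\end{itemize}
If they hold, $\epsilon$ can be chosen so that the convergence in $(b)$ is R-linear. If they fail, there is $x^\circ\ne\ox$ such that, for every $\epsilon>0$, there is $\varphi$ supported in $B(x^\circ,\epsilon)$, with $\|\varphi\|_{C^2}<\epsilon$ and $\nabla(h+\varphi)(x^\circ)\ne0$, for which some BFGS sequence for $h+\varphi$ converges to $x^\circ$.
\end{theorem}

\begin{proof}
We first recall why $(a)$ is equivalent to the classical condition
\begin{equation}\label{T}
d\ne0,\quad\ip{\nabla h(x)}d=0\quad\Longrightarrow\quad\ip{\nabla^2h(x)d}d>0 .
\end{equation}
Applying $(a)$ to the midpoint of $x\pm td$ and letting $t\to0$ gives \eqref{T}. Conversely, \eqref{T} and compactness give, on each closed ball, a number $\Lambda>0$ such that
\begin{equation}\label{debreu}
\nabla^2h+\Lambda\nabla h\nabla h^\top\quad\text{is uniformly positive definite.}
\end{equation}
Then $e^{\Lambda h}$ is strongly convex on the ball, and taking logarithms gives $(a)$.

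$(a)\Rightarrow(b)$: On a ball containing $K$, property \eqref{debreu} persists under small $C^2$ perturbations. So, for $\epsilon$ small, $f:=h+\varphi$ satisfies \eqref{T} everywhere, and hence $(a)$. A BFGS sequence for $f$ stays in a ball containing the initial sublevel set. Let $\gamma$ be the modulus of $f$ there, and let $L$ be a Lipschitz constant of $\nabla f$. By \eqref{sq} and \eqref{wolfe},
\[
L\|s_k\|^2\ge\tau_k\ge(1-c_2)\sigma_k\ge(1-c_2)\tfrac\gamma2\|s_k\|^2,\qquad\|y_k\|\le L\|s_k\|.
\]
Thus Lemma \ref{lem:BN} applies. For at least half of the indices $k<N$, we obtain
\[
f(x_k)-f(x_{k+1})\ge c_1\sigma_k\ge\frac{c_1(1-c_2)}L\,\frac{\sigma_k^2}{\|s_k\|^2}\ge\frac{c_1(1-c_2)\beta^2}L\|g_k\|^2 .
\]
Let $x^*$ be the minimizer of $f$. Relation \eqref{sq} gives $\|g_k\|\ge\frac\gamma2\|x_k-x^*\|$. Integrating it along the segment from $x^*$ to $x_k$, and using the Lipschitz bound, we also have
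\[
\tfrac\gamma4\|x_k-x^*\|^2\le f(x_k)-f(x^*)\le\tfrac L2\|x_k-x^*\|^2 .
\]
So $f(x_k)-f(x^*)$ never increases, and it shrinks by a fixed factor at each of the above indices. R-linear convergence follows.

$(b)\Rightarrow(a)$: Suppose that \eqref{T} fails. It suffices to prove the last assertion of the theorem. The smallest eigenvalue of the restriction of $\nabla^2h(x)$ to $\nabla h(x)^\perp$ is continuous on the connected set $\R^n\setminus\{\ox\}$, and it is positive near $\ox$. Hence it vanishes at some point $x^\circ$. We may assume that $x^\circ=0$ and $h(0)=0$.

Put $g:=\nabla h(0)$. There are a unit vector $d\perp g$ and $\omega\in\R$ with $\nabla^2h(0)d=\omega g$. Choose an arbitrarily small $\eta$ with $\omega+\eta\ne0$, and set
\[
S:=\nabla^2h(0)+\eta(dg^\top+gd^\top),\qquad e:=d/(\omega+\eta).
\]
Then $Se=g$ and $\ip ge=0$. Choose linear coordinates $(u,v,z,\xi)$ in which $v=\ip gx$ and $e=(1,0,0,0)$. Near $0$, define
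\[
q(x):=\ip gx+\tfrac12\ip{Sx}x+\frac{u^2v}{1-u}.
\]
The function $q-h$ vanishes at $0$ together with its gradient, and its Hessian there has norm at most $2|\eta|\|g\|$. Multiply it by $\chi(x/\varrho)$, with $\chi$ as in the proof of Lemma \ref{lem:bump}. Taking first $\eta$ and then $\varrho$ small, we get $\varphi_1$, supported in $B(0,\epsilon)$, with $\|\varphi_1\|_{C^2}<\epsilon/2$ and $h+\varphi_1=q$ near $0$.

On the $u$-axis,
\[
q(ue)=0,\qquad\nabla q(ue)=\Big(1+u+\frac{u^2}{1-u}\Big)g=\frac g{1-u}.
\]
In the new coordinates, the gradient at $u_ke$ is therefore $(0,b_k,0,0)$. By \eqref{flat}, $f_k-q(x_k)$ and $g_k-\nabla q(x_k)$ are $O(\theta_k^N)$ for every $N$. The balls $B(x_k,\theta_k/4)$ are disjoint, since $\lambda_k\ge\theta_k$.

Lemma \ref{lem:bump}, with $k_0$ large, gives $\varphi_2$, supported in $B(0,\epsilon)$ and with $\|\varphi_2\|_{C^2}<\epsilon/2$, such that $h+\varphi_1+\varphi_2$ has the data $(f_k,g_k)$ at $x_k$ for all $k\ge k_0$. So $\{x_k\}_{k\ge k_0}$ is a BFGS sequence for this function. It converges to $0$, where the gradient equals $g\ne0$.
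\end{proof}

\begin{remark}
Theorem \ref{th:char} also applies to convex functions. If such a function satisfies its hypotheses and one of its level surfaces has a vanishing principal curvature somewhere, then the conclusion of Powell's theorem is destroyed by arbitrarily small $C^2$ perturbations.
\end{remark}

\section{Strong Wolfe Steps and the Planar Case}\label{sec:5}

Step 0 of each block passes a minimizer along the search line and violates the strong Wolfe conditions. The next result shows that such steps, and a third dimension, are both necessary in Theorem \ref{th:main}.

\begin{theorem}\label{th:limit}{\bf(Stationarity of limits)}
Let $\nabla h$ be locally Lipschitz, and let a BFGS sequence for $h$ converge to $x^\circ$. If the strong Wolfe conditions hold, or if $n=2$, then $\nabla h(x^\circ)=0$.
\end{theorem}

\begin{proof}
Suppose that $g^\circ:=\nabla h(x^\circ)\ne0$. Below, $M$ denotes constants depending only on $c_2$, $\|g^\circ\|$ and a Lipschitz constant of $\nabla h$ near $x^\circ$. Passing to a tail, we may assume that $\|x_k-x^\circ\|\le\epsilon$ for all $k$, with $\epsilon$ small in terms of these constants. Put
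\[
D_k:=s_k/\sigma_k=-B_k^{-1}g_k/\delta_k,\qquad S_N:=\sum_{k<N}\|s_k\|\|D_k\|=\sum_{k<N}\ip{s_k}{D_k}.
\]
We have $\|y_k\|^2/\tau_k\le M\|s_k\|\|D_k\|$ and $\|g_N\|^2/\delta_N\le\tr B_N$. Taking traces in \eqref{bfgs} gives
\begin{equation}\label{trace}
\tr B_N+\sum_{k\le N}\frac1{\delta_k}\le M(\tr B_0+S_N).
\end{equation}
It suffices to prove that $S_N=O(N)$, as one then concludes in the manner of \cite{Po76}. Indeed, \eqref{trace} gives $\det B_N=O(N^n)$, and it bounds the geometric mean of $\delta_0,\dots,\delta_{N-1}$ away from zero. But \eqref{facts} gives $\det B_N\ge\det B_0\prod_{k<N}((1-c_2)\delta_k/\sigma_k)$, which grows faster than every exponential because $\sigma_k\to0$. This is a contradiction.

\emph{Strong Wolfe steps.} The matrix $W_k:=B_k^{-1}-\delta_kD_kD_k^\top$ is positive semidefinite. Given $\omega\in\R^n$, put $\zeta:=\ip\omega{D_k}$. Then $\omega+\zeta g_k\perp s_k$, and $\omega+\zeta g_{k+1}=(\omega+\zeta g_k)+\zeta y_k$. Evaluate the form $B_{k+1}^{-1}$ on both sides of this equality. By \eqref{facts} and $B_{k+1}^{-1}y_k=s_k$,
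\[
\ip\omega{W_{k+1}\omega}+\delta_{k+1}\ip\omega{D_{k+1}-D_k}^2=\ip\omega{W_k\omega}+\tau_k\zeta^2 .
\]
Sum over an orthonormal basis and over $k$. Since $\tau_k\le2\sigma_k$,
\[
\sum_{k<N}\delta_{k+1}\|D_{k+1}-D_k\|^2\le\tr W_0+2S_N .
\]
Together with \eqref{trace} and the inequality $2t\le\delta t^2+1/\delta$, this gives
\[
V_N:=\sum_{k<N}\|D_{k+1}-D_k\|\le M(\tr B_0+\tr W_0+S_N).
\]
On the other hand, summation by parts yields
\[
S_N=\ip{x_N-x^\circ}{D_N}-\ip{x_0-x^\circ}{D_0}-\sum_{k<N}\ip{x_{k+1}-x^\circ}{D_{k+1}-D_k}\le2\epsilon(\|D_0\|+V_N).
\]
For $\epsilon$ small, $S_N$ is therefore bounded.

\emph{The case $n=2$.} Put $C:=1-\sigma_k/\tau_k$ and $q:=g_{k+1}-Cy_k$. Then $|C|\le M$, $q\perp s_k$, and $\ip q{g^\circ}\ge\frac12\|g^\circ\|^2$ for $\epsilon$ small. So $g^\circ,D_k$ form a basis, and we write $D_{k+1}=\alpha g^\circ+\beta D_k$. From $\delta_{k+1}=\ip q{B_{k+1}^{-1}q}+C^2\tau_k$, we get
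\[
\ip q{D_{k+1}}\in[-1,0],\qquad\ip{y_k}{D_{k+1}}=-C\tau_k/\delta_{k+1}.
\]
The first relation gives $|\alpha|\le M$. The second gives $\beta=-C\sigma_k/\delta_{k+1}-\alpha\ip{y_k}{g^\circ}\sigma_k/\tau_k$. Hence
\[
\|D_{k+1}\|\le M\big(1+\epsilon/\delta_{k+1}+\epsilon\|D_k\|\big).
\]
Sum over $k<N$, and use \eqref{trace} and $S_N\le2\epsilon\sum_{k<N}\|D_k\|$. For $\epsilon$ small, this gives $\sum_{k\le N}\|D_k\|=O(N)$, and so $S_N=O(N)$.
\end{proof}

Theorem \ref{th:limit} does not exclude cycles. The next example adapts the planar cycles of \cite{Po84,Dai02}, whose limit points lie on a line, to a strongly star-convex function.

\begin{theorem}\label{th:cycle}{\bf(Cycling under strong star-convexity)}
There are a strongly star-convex $h\in C^\infty(\R^2)$ with Lipschitz gradient and a BFGS sequence for $h$ such that $\inf_k\|g_k\|>0$ and $\ip{g_{k+1}}{s_k}=0$ for all $k$. The strong Wolfe conditions hold for all $0<c_1<c_2<1$.
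\end{theorem}

\begin{proof}
\emph{The sequence.} For $k\ge1$, let $b_k:=3$ if $k$ is even and $b_k:=12$ if $k$ is odd. Put
\[
u_k:=\frac1k-\cos\frac{k\pi}2,\qquad d_{2i}:=\Big(-\frac49\Big)^i,\qquad d_{2i+1}:=\frac{d_{2i}}3,\qquad t_k:=-\sum_{i\ge k}d_i .
\]
Let $g_k:=b_k(t_k,1)$. Define $x_k=(u_k,v_k)$ by $s_k=(u_{k+1}-u_k)(1,-t_{k+1})$ and $v_k\to1$. Then $g_{k+1}\perp s_k$, and $\tau_k=\sigma_k=b_kd_k(u_{k+1}-u_k)>0$.

Since $(b_{k+1}-b_k)d_{k+1}=b_kd_k$, we have $y_k\perp s_{k+1}$. The vector $-B_{k+1}^{-1}g_{k+1}$ is also a descent direction orthogonal to $y_k$, so in the plane it is a positive multiple of $s_{k+1}$. Thus \eqref{bfgs} holds from any index $k_0$ on, if we choose a positive definite $B_{k_0}$ with $B_{k_0}s_{k_0}=-g_{k_0}$. With the values $f_k:=1+\sum_{i\ge k}\sigma_i$, the strong Wolfe conditions hold.

\emph{The function.} Let $b:\R\to[3,12]$ be smooth, equal to $3$ near $\pm1$ and to $12$ near $0$. Let $S$ be smooth, with $S=\frac1{10}$ on $]-\infty,0]$, $S'>0$ on $]0,1[$ and $S=2$ on $[1,\infty[$. Choose smooth functions $\alpha$ and $\beta>0$ on the unit circle so that
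\[
\Psi(x):=S\big(\alpha(x/\|x\|)+\beta(x/\|x\|)\ln\|x\|\big)
\]
satisfies $\Psi(x)=\|x\|^{-2}$ and $\ip{\nabla\Psi(x)}x=(b(u)-2)\|x\|^{-2}$ for $x=(u,1)$, $|u|\le2$. These conditions determine $\alpha$ and $\beta>0$ on a closed arc, from which they extend to the circle.

The function $\Psi$ is constant near $0$ and outside a compact set, and it is nondecreasing along rays. So $h_0:=\|x\|^2\Psi$ is smooth with Lipschitz gradient, and
\[
\ip{\nabla h_0(x)}x\ge2h_0(x)\ge h_0(x)+\tfrac1{10}\|x\|^2 .
\]
Moreover, $h_0(u,1)=1$ and $\nabla h_0(u,1)=(0,b(u))$ for $|u|\le2$.

Hence $f_k-h_0(x_k)$ and $g_k-\nabla h_0(x_k)$ are $O((2/3)^k)$. For large $k$, the balls $B(x_k,1/(4k^2))$ are disjoint. Apply Lemma \ref{lem:bump} and put $h:=h_0+\varphi$. For $k_0$ large, $\varphi$ is small in $C^2$ and supported in a fixed compact set away from $0$. So $h$ has the minimizer $0$ and satisfies \eqref{ssc} with $\gamma=\frac1{10}$.
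\end{proof}

\section{Conclusions and Future Work}\label{sec:6}

Strong star quasiconvexity yields linear convergence of gradient and proximal point methods, but it does not yield convergence of the BFGS method. For weak Wolfe steps and $n\ge3$, adding convexity of the sublevel sets does not help. Among $C^2$ strongly star quasiconvex functions, stable convergence in this setting is equivalent to Polyak's strong quasiconvexity on every ball.

Three questions remain. The first is whether strong Wolfe steps ensure convergence on smooth pseudoconvex functions with bounded sublevel sets; by Theorem \ref{th:limit}, a counterexample would need several accumulation points. The second is whether Theorem \ref{th:main} can hold for a real analytic function. The third is whether it can hold for the steps returned by a standard bracketing line search.

\begin{thebibliography}{99}
\small
\bibitem{BP} J. Bolte, E. Pauwels, Curiosities and counterexamples in smooth convex optimization, \emph{Math. Program.} 195, 553--603 (2022).
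\bibitem{BN} R.H. Byrd, J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, \emph{SIAM J. Numer. Anal.} 26, 727--739 (1989).
\bibitem{Dai02} Y.-H. Dai, Convergence properties of the BFGS algorithm, \emph{SIAM J. Optim.} 13, 693--701 (2002).
\bibitem{Dai13} Y.-H. Dai, A perfect example for the BFGS method, \emph{Math. Program.} 138, 501--530 (2013).
\bibitem{Diao} R. Diao, Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants, arXiv:2609.09686 (2026).
\bibitem{HSS} O. Hinder, A. Sidford, N.S. Sohoni, Near-optimal methods for minimizing star-convex functions and beyond, \emph{Proc. COLT} (2020), arXiv:1906.11985.
\bibitem{KL} P.Q. Khanh, F. Lara, Star quasiconvexity: a unified approach for linear convergence of first-order methods beyond convexity, arXiv:2510.24981 (2025).
\bibitem{LF} D.-H. Li, M. Fukushima, A modified BFGS method and its global convergence in nonconvex minimization, \emph{J. Comput. Appl. Math.} 129, 15--35 (2001).
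\bibitem{Ma04} W.F. Mascarenhas, The BFGS method with exact line searches fails for non-convex objective functions, \emph{Math. Program.} 99, 49--61 (2004).
\bibitem{Ma14} W.F. Mascarenhas, The divergence of the BFGS and Gauss Newton methods, \emph{Math. Program.} 147, 253--276 (2014).
\bibitem{NP} Y. Nesterov, B.T. Polyak, Cubic regularization of Newton method and its global performance, \emph{Math. Program.} 108, 177--205 (2006).
\bibitem{Pol} B.T. Polyak, Existence theorems and convergence of minimizing sequences in extremum problems with restrictions, \emph{Soviet Math. Dokl.} 7, 72--75 (1966).
\bibitem{Po76} M.J.D. Powell, Some global convergence properties of a variable metric algorithm for minimization without exact line searches, in \emph{Nonlinear Programming}, SIAM--AMS Proc. 9, 53--72 (1976).
\bibitem{Po84} M.J.D. Powell, Nonconvex minimization calculations and the conjugate gradient method, in \emph{Numerical Analysis}, Lecture Notes in Math. 1066, 122--141 (1984).
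\bibitem{PY} D. Pu, W. Yu, On the convergence property of the DFP algorithm, \emph{Ann. Oper. Res.} 24, 175--184 (1990).
\bibitem{Xie} Y. Xie, BFGS on convex nonsmooth functions: convergence and failure, arXiv:2611.39599 (2026).
\end{thebibliography}

\end{document}
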